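\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat{\Sigma}}
\begin{document}

\title{Linear-Size Subsamples for Tyler's M-estimator\\ via Sparsification of Quantum Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler's M-estimator is a standard estimator of shape for heavy-tailed data. Franks and Moitra showed that its accuracy, and the speed of the iteration that computes it, are governed by the quantum expansion of an operator built from the sample. We ask how much of an arbitrary sample can be discarded without changing either the estimator or the expansion.

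We prove that every sample in $\RR^p$ on which the estimator exists has a weighted subsample of $O(p/\eps^2)$ points that reproduces, up to factors $1\pm\eps$, both the estimator and the Hessian of its loss in every direction. This size is optimal and does not depend on the expansion. The result comes from an extension of the Batson--Spielman--Srivastava theorem to all completely positive maps. The Laplacian of a completely positive map on $p\times p$ matrices acts on a space of dimension $2p^2$, yet $O(p/\eps^2)$ of the given Kraus operators suffice to approximate it spectrally.
\end{abstract}

\section{Introduction}

A sample covariance matrix can always be reproduced from a small part of the sample. Batson, Spielman and Srivastava \cite{BSS} proved that any vectors $x_1,\dots,x_n\in\RR^p$ have a weighted subset of size $O(p/\eps^2)$ whose second moment matrix is within a factor $1\pm\eps$ of the original. This is the number of Gaussian samples needed to reach accuracy $\eps$, but the theorem makes no assumption on the vectors.

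For heavy-tailed data one often replaces the sample covariance by Tyler's M-estimator \cite{Tyler}, the solution $\hS$ of
\[
\frac pn\sum_{i=1}^n\frac{x_ix_i^\dagger}{x_i^\dagger\hS^{-1}x_i}=\hS,\qquad \tr\hS=p .
\]
The estimator is said to exist when there is exactly one positive definite solution. Franks and Moitra \cite{FM} recognized this equation as an instance of operator scaling \cite{Gurvits}. Building on \cite{KLR}, they used quantum expansion to show that $O(p\log^2p/\eps^2)$ samples from an elliptical distribution give error $\eps$, and that Tyler's iteration converges linearly. Lau and Ramachandran \cite{LR} removed the logarithms. Both works depend on the fact that a random sample is a good expander.

Is there a counterpart of \cite{BSS} for Tyler's estimator, valid for every sample? A subsample whose equation merely has a solution near $\hS$ is not enough. If $\hS=I_p$ and the sample contains the standard basis, then that basis alone gives the solution $I_p$, but it also gives every other positive diagonal matrix of trace $p$. Uniqueness, sensitivity and the speed of Tyler's iteration are determined by the Hessian of Tyler's loss at the optimum, whose least eigenvalue measures the quantum expansion. A faithful subsample should preserve this Hessian too. There are two obstacles.
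\begin{enumerate}
\item The Hessian can have arbitrarily small eigenvalues, which may be due to a handful of points. Uniform subsampling and additive approximation both miss them.
\item The Hessian is a quadratic form in about $p^2/2$ variables. The general theorem on sums of positive semidefinite matrices \cite{CHS} therefore retains $O(p^2/\eps^2)$ points.
\end{enumerate}

We are not aware of earlier work on this question. Other large structured sums of positive semidefinite matrices, such as Cayley graphs and quantum cut Hamiltonians, have recently been sparsified by sampling \cite{HLMPZ,BKLM,BBKP}. Independent sampling loses a logarithmic factor even for covariance matrices. Lancien and Winter \cite{LW} approximate any quantum channel with a nearly linear number of Kraus operators, but they use new Kraus operators and their error is additive.

Our first theorem answers the question. We write $a\approx_\eps b$ for $(1-\eps)b\le a\le(1+\eps)b$, using the semidefinite order for matrices. Throughout, $p\ge2$, $0<\eps<1$, and $C$ denotes an absolute constant. The weighted estimator and the Hessians are defined in Section~\ref{sec:weighted}.

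\begin{thm}[Linear-size subsamples]\label{thm:tyler}
Let $x_1,\dots,x_n\in\RR^p$ be nonzero vectors for which Tyler's M-estimator $\hS$ exists. There is a probability vector $\omega\in\RR^n$ with at most $Cp/\eps^2$ nonzero entries such that the following hold.
\begin{enumerate}
\item The weighted estimator $\hS_\omega$ exists, and $\|I_p-\hS^{1/2}\hS_\omega^{-1}\hS^{1/2}\|_{op}\le\eps$.
\item For some orthogonal matrix $U$, the Hessians of the two losses at their minimizers satisfy $\cH_\omega(UXU^\dagger)\approx_\eps\cH(X)$ for all real symmetric $X$.
\item The local contraction factors $1-\gamma$ and $1-\gamma_\omega$ of Tyler's iteration on the sample and on the subsample satisfy $\gamma_\omega\approx_\eps\gamma$.
\end{enumerate}
\end{thm}

The matrix $U$ only accounts for the two samples being whitened by different matrices. The size is optimal even for the first conclusion alone.

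\begin{thm}[Lower bound]\label{thm:lower}
For every $p\ge4$ there is a sample in $\RR^p$ on which $\hS$ exists and with the following property. For $p^{-1/2}\le\eps\le1/2$, every $\omega$ satisfying the first conclusion of Theorem~\ref{thm:tyler} has at least $p/(10\eps^2)$ nonzero entries.
\end{thm}

The method applies to Kraus operators of any rank. In the next theorem $f^\Phi$, $\ch(\Phi)$ and $\lambda(\Phi)$ are the capacity objective, Cheeger constant and expansion parameter of \cite{FM}, recalled in Section~\ref{sec:cp}.

\begin{thm}[Sparsifying quantum expanders]\label{thm:cp}
Let $\Phi(X)=\sum_{i=1}^mA_iXA_i^\dagger$ be a nonzero balanced completely positive map from $\Mat(p)$ to $\Mat(q)$. There are $t_i\ge0$, at most $C(p+q)/\eps^2$ of them nonzero, such that $\Psi(X)=\sum_it_iA_iXA_i^\dagger$ has the following properties.
\begin{enumerate}
\item $\Psi$ is $\eps$-doubly balanced and $\ch(\Psi)\approx_\eps\ch(\Phi)$.
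\item The geodesic Hessian of $f^\Psi$ at $I_p$ is within a factor $1\pm\eps$ of that of $f^\Phi$ in every direction.
\item If the $A_i$ are multiples of unitaries, then $\Psi$ is balanced and $\lambda(\Psi)\approx_\eps\lambda(\Phi)$.
\end{enumerate}
\end{thm}

\begin{rem}[Computation]\label{rem:time}
The proofs are deterministic algorithms. They use a number of arithmetic operations and spectral decompositions that is polynomial in the dimensions, the number of terms, and $\log\chi$. Here $\chi$ is the ratio of the largest to the smallest positive eigenvalue of the form being sparsified; in Theorem~\ref{thm:tyler}, $\chi\le2/\gamma$. We do not analyze bit complexity or optimize constants. The subsample is constructed from $\hS$, so it is a compressed description of a solved instance.
\end{rem}

\section{Tyler's M-estimator and the Laplacian of an operator}

This section expresses all the quantities in the introduction through one quadratic form, and then states our sparsification theorem for that form. Matrices carry the inner product $\langle X,Y\rangle=\tr X^\dagger Y$, and $[X,Y]=XY-YX$.

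\subsection{Weighted samples}\label{sec:weighted}

For a probability vector $\omega$, the weighted estimator $\hS_\omega$ is the positive definite solution of
\begin{equation}\label{eq:tyler}
p\sum_{i=1}^n\omega_i\frac{x_ix_i^\dagger}{x_i^\dagger\Sigma^{-1}x_i}=\Sigma,\qquad\tr\Sigma=p,
\end{equation}
provided there is exactly one. We omit the subscript when $\omega$ is uniform. Tyler's iteration replaces $\Sigma$ by the left side of \eqref{eq:tyler}.

Given any solution $\Sigma$, \emph{whiten} the sample by setting $v_i=\Sigma^{-1/2}x_i/\|\Sigma^{-1/2}x_i\|$ and $P_i=v_iv_i^\dagger$. Then $p\sum_i\omega_iP_i=I_p$. In these coordinates, the solutions of \eqref{eq:tyler} are, up to scale, the inverses of the critical points of the scale-invariant loss
\[
f(Z)=p\sum_i\omega_i\log\langle v_i,Zv_i\rangle-\log\det Z .
\]
Its geodesic Hessian at $I_p$ in a real symmetric direction $X$ is
\begin{equation}\label{eq:hess}
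\cH_\omega(X):=\partial_t^2f(e^{tX})\big|_{t=0}=p\sum_i\omega_i\dist(Xv_i,\RR v_i)^2=\frac p2\sum_i\omega_i\|[P_i,X]\|_F^2 .
\end{equation}
Let $\gamma_\omega$ be the minimum of $\cH_\omega(X)$ over traceless symmetric $X$ with $\|X\|_F=1$.

The derivative of the whitened iteration at $I_p$ is $\mathcal T(X)=p\sum_i\omega_iP_iXP_i$. This map is positive semidefinite, fixes $I_p$, and satisfies $\cH_\omega(X)=\langle X,X-\mathcal T(X)\rangle$. Its norm on traceless matrices, which is the local contraction factor, is therefore $1-\gamma_\omega$.

\begin{lem}\label{lem:unique}
A solution of \eqref{eq:tyler} is the only solution if and only if $\gamma_\omega>0$.
\end{lem}
\begin{proof}
Let $X\ne0$ be traceless and symmetric. The function $t\mapsto f(e^{tX})$ is a nonnegative combination of logarithms of sums of exponentials, so it is convex. Its derivative vanishes at $0$. If $\cH_\omega(X)>0$, the derivative at $1$ is positive, so $e^X$ is not critical. If $\cH_\omega(X)=0$, every $v_i$ of positive weight is an eigenvector of $X$. Then $p\sum_i\omega_iP_i/\langle v_i,e^{-X}v_i\rangle=e^X$, which gives a second solution.
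\end{proof}

\subsection{Completely positive maps}\label{sec:cp}

Let $\Phi(X)=\sum_iA_iXA_i^\dagger$, with Kraus operators $A_i\in\CC^{q\times p}$. Write $\Phi^*(Y)=\sum_iA_i^\dagger YA_i$ and $s=\tr\Phi(I_p)$. We use the following notions from \cite{FM}.
\begin{itemize}
\item $\Phi$ is \emph{$\eps$-doubly balanced} if $\Phi(I_p)\approx_\eps sI_q/q$ and $\Phi^*(I_q)\approx_\eps sI_p/p$. It is \emph{balanced} if both are equalities.
\item For balanced $\Phi$, the norm of $\Phi$ on traceless Hermitian matrices is written $(1-\lambda(\Phi))s/\sqrt{pq}$, and $\Phi$ is a $(1-\lambda(\Phi))$-\emph{quantum expander}. For the map $X\mapsto\operatorname{diag}(\langle v_i,Xv_i\rangle)_i$ of a whitened unweighted sample, $(1-\lambda)^2=1-\gamma$.
\item The \emph{capacity objective} is $f^\Phi(Z)=\frac pq\log\det\Phi(Z)-\log\det Z$.
\item For orthogonal projections $\pi\in\Mat(p)$ and $\sigma\in\Mat(q)$, put
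\[
\vol(\pi,\sigma)=\tr\Phi(\pi)+\tr\sigma\Phi(I_p),\qquad \cut(\pi,\sigma)=\vol(\pi,\sigma)-2\tr\sigma\Phi(\pi).
\]
The \emph{Cheeger constant} $\ch(\Phi)$ is the infimum of $\cut(\pi,\sigma)/\min\{\vol(\pi,\sigma),\vol(I-\pi,I-\sigma)\}$ over pairs with nonzero denominator.
\end{itemize}

\begin{dfn}[Laplacian]
The \emph{Laplacian} of $\Phi$ is the quadratic form on $\Mat(p)\oplus\Mat(q)$ given by
\[
\cE(X,Y)=\sum_i\|A_iX-YA_i\|_F^2 .
\]
\end{dfn}

If the $A_i$ are matrix units and $X,Y$ are diagonal, this is the Laplacian of a bipartite graph. In general, expanding the square gives
\begin{equation}\label{eq:expand}
\cE(X,Y)=\tr X^\dagger\Phi^*(I_q)X+\tr Y\Phi(I_p)Y^\dagger-2\operatorname{Re}\langle Y,\Phi(X)\rangle .
\end{equation}
Hence
\begin{equation}\label{eq:cuts}
\cut(\pi,\sigma)=\cE(\pi,\sigma),\qquad\vol(\pi,\sigma)=\cE(\pi,0)+\cE(0,\sigma),
\end{equation}
and, for balanced $\Phi$,
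\begin{equation}\label{eq:lambda}
\lambda(\Phi)=\min\left\{\frac{\cE(X,Y)}{\cE(X,0)+\cE(0,Y)}:\ (X,Y)\neq0\text{ Hermitian},\ \tr X=0\right\}.
\end{equation}
Finally, if $T=\Phi(I_p)$ is invertible and $X$ is Hermitian, then
\begin{equation}\label{eq:caphess}
\frac qp\,\partial_t^2f^\Phi(e^{tX})\big|_{t=0}=\tr T^{-1}\Phi(X^2)-\tr\big((T^{-1}\Phi(X))^2\big)=\min_{Y}\sum_i\|T^{-1/2}(A_iX-YA_i)\|_F^2 .
\end{equation}
The minimum in this least squares problem is attained at $Y=\Phi(X)T^{-1}$.

\subsection{Technical contributions}

Our main technical result sparsifies the Laplacian. It does not require the left and right coefficients to be related. Fix matrices $A_i\in\CC^{a\times p}$ and $B_i\in\CC^{q\times b}$ for $i\in[m]$, and let
\begin{equation}\label{eq:form}
\cE(X,Y)=\sum_{i=1}^m\|A_iX-YB_i\|_F^2,\qquad X\in\CC^{p\times b},\ Y\in\CC^{a\times q}.
\end{equation}

\begin{thm}\label{thm:main}
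There are $t_i\ge0$, at most $C(p+q)/\eps^2$ of them nonzero, such that
\[
\sum_it_i\|A_iX-YB_i\|_F^2\approx_\eps\cE(X,Y)\qquad\text{for all }X,Y .
\]
\end{thm}

The case $B_i=0$ recovers the theorems of \cite{BSS,CHS}, up to the constant. The difficulty in general is that $A_iX$ and $YB_i$ may nearly cancel on a subspace of dimension far larger than $p+q$. Our first lemma removes this cancellation. It rewrites $A_iX-YB_i$ as a sum of four terms, each controlled by $\cE(X,Y)$ on its own.

\begin{lem}[Decomposition]\label{lem:decomp}
There are integers $k\le2p$ and $l\le8q$ and, for each $i$, a row vector $c_i\in\CC^{1\times k}$, matrices $L_i\in\CC^{a\times p}$ and $R_i\in\CC^{q\times b}$, and a linear map $F_i:\CC^l\to\CC^{a\times b}$, such that the following hold.
\begin{enumerate}
\item $\sum_ic_i^\dagger c_i\preceq I_k$, \ $\sum_iL_i^\dagger L_i\preceq I_p$, \ $\sum_iR_iR_i^\dagger\preceq I_q$, \ and $\sum_iF_i^\dagger F_i\preceq I_l$.
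\item For every $(X,Y)$ there are $Z_1,\dots,Z_k,X',Y',z$ with
\[
A_iX-YB_i=\sum_{j=1}^kc_{ij}Z_j+L_iX'+Y'R_i+F_iz\qquad\text{for all }i
\]
and $\sum_j\|Z_j\|_F^2+\|X'\|_F^2+\|Y'\|_F^2+\|z\|^2\le10\,\cE(X,Y)$.
\end{enumerate}
\end{lem}

The proof applies operator scaling to the index $i$. It is a noncommutative version of the reweighting of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLMMPS}, who make all leverage scores of a matrix small by shrinking a few rows. Here we shrink a few linear combinations of the terms.

Squaring the decomposition produces cross terms such as $L_i^\dagger\otimes R_i^{T}$. Their trace norms can be too large for our purpose, but their Frobenius norms add up to $O(p+q)$. The second lemma shows that this is enough.

\begin{lem}[Partial coloring]\label{lem:color}
Let $H_i,M_i$, $i\in[m]$, be Hermitian matrices of a common size, and let $d\ge1$. Suppose
\[
-M_i\preceq H_i\preceq M_i,\qquad\sum_iM_i\preceq I,\qquad\sum_i\max\{\|H_i\|_F,\|M_i\|_{op}\}\le d .
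\]
Then some $x\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $\|\sum_ix_iH_i\|_{op}\le13\sqrt{d/m}$.
\end{lem}

The passage from partial colorings to sparsifiers is due to Reis and Rothvoss \cite{RR}, who proved such a statement with $M_i=|H_i|$ and with the dimension in place of $d$. Our proof follows the barrier and regularized-walk approach of \cite{BSS,PV,LWZ}. Dimension-free sparsification in terms of traces appears in \cite{CNW}, and Frobenius norms enter matrix discrepancy, with logarithmic losses, in \cite{BJM}. To our recollection, a determinantal barrier also appears in recent work of Akbas and Sra on the matrix Spencer problem. None of these results is assumed below.

\subsection{Organization of the paper}

Section~\ref{sec:apps} deduces Theorems~\ref{thm:tyler} and~\ref{thm:cp} from Theorem~\ref{thm:main} and proves the lower bound. Section~\ref{sec:decomp} proves Lemma~\ref{lem:decomp}. Section~\ref{sec:color} derives Theorem~\ref{thm:main} from the two lemmas and then proves Lemma~\ref{lem:color}.

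\section{Small subsamples via sparsification}\label{sec:apps}

Sparsifying a whitened sample moves its estimator by about $\eps$, so the subsample must be whitened again. A generic perturbation of that size would overwhelm the small eigenvalues of the Hessian. We show that this particular perturbation nearly commutes with every $X$ for which $\cH(X)$ is small.

\begin{proof}[Proof of Theorem~\ref{thm:tyler}]
Let $v_i,P_i$ be the sample whitened by $\hS$, and let $\delta\le1/4$ be a small constant multiple of $\eps$. Apply Theorem~\ref{thm:main} with $A_i=B_i=\sqrt{p/n}\,P_i$ and error $\delta$. Put $a_i=pt_i/n$ and $S=\sum_ia_iP_i$. Taking $Y=0$ shows that $S\approx_\delta I_p$. Taking $Y=X$ real symmetric and using \eqref{eq:hess} gives
\begin{equation}\label{eq:before}
\sum_ia_i\dist(Xv_i,\RR v_i)^2\approx_\delta\cH(X).
\end{equation}

\emph{The weights.} Let $y_i=S^{-1/2}v_i$ and $\omega_i=a_i\|y_i\|^2/p$. Since $\sum_ia_iy_iy_i^\dagger=I_p$, the $\omega_i$ sum to one. Moreover $p\sum_i\omega_iP_i/\langle v_i,S^{-1}v_i\rangle=S$. Thus
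\[
\Sigma=\theta\,\hS^{1/2}S\,\hS^{1/2},\qquad\theta=p/\tr(\hS S)=1+O(\delta),
\]
solves \eqref{eq:tyler}, and $\|I_p-\hS^{1/2}\Sigma^{-1}\hS^{1/2}\|_{op}=\|I_p-\theta^{-1}S^{-1}\|_{op}=O(\delta)$. The matrix $U=\sqrt\theta\,\Sigma^{-1/2}\hS^{1/2}S^{1/2}$ is orthogonal, and whitening by $\Sigma$ turns $x_i$ into $Uy_i/\|y_i\|$. Therefore
\begin{equation}\label{eq:after}
\cH_\omega(UXU^\dagger)=\sum_ia_i\dist(Xy_i,\RR y_i)^2 .
\end{equation}

\emph{The commutator.} Let $\Delta$ be the sesquilinear form associated with the difference between the reweighted form and $\cE$. Since $|\Delta(\xi,\xi)|\le\delta\,\cE(\xi)$ for every pair $\xi$, we have $|\Delta(\zeta,\xi)|\le\delta\sqrt{\cE(\zeta)\cE(\xi)}$ for all $\zeta,\xi$. Take $\zeta=(Z,-Z)$ and $\xi=(X,X)$. Then $\cE(\zeta)\le4\|Z\|_F^2$ and $\cE(\xi)=2\cH(X)$. Also
\[
\langle P_iZ+ZP_i,[P_i,X]\rangle=\langle Z,[P_i^2,X]\rangle=\langle Z,[P_i,X]\rangle,
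\]
so $\Delta(\zeta,\xi)=\langle Z,[S-I_p,X]\rangle=\langle Z,[S,X]\rangle$. As $Z$ is arbitrary, $\|[S,X]\|_F\le3\delta\sqrt{\cH(X)}$. The function $s\mapsto s^{-1/2}$ is $1$-Lipschitz on $[3/4,5/4]$, so comparing entries in an eigenbasis of $S$ gives
\begin{equation}\label{eq:comm}
\|[X,S^{-1/2}]\|_F\le3\delta\sqrt{\cH(X)} .
\end{equation}

\emph{The Hessian.} Write $Xy_i=S^{-1/2}Xv_i+[X,S^{-1/2}]v_i$. The distance of the first summand from $\RR y_i=S^{-1/2}\RR v_i$ is $(1+O(\delta))\dist(Xv_i,\RR v_i)$. For the second summand, \eqref{eq:comm} gives
\[
\sum_ia_i\|[X,S^{-1/2}]v_i\|^2\le\|S\|_{op}\|[X,S^{-1/2}]\|_F^2=O(\delta^2)\,\cH(X).
\]
By \eqref{eq:before}, \eqref{eq:after} and the triangle inequality in the $a$-weighted $\ell_2$ norm,
\[
\sqrt{\cH_\omega(UXU^\dagger)}=(1+O(\delta))\sqrt{\cH(X)} .
\]
This proves the second conclusion, and minimizing over traceless $X$ of unit norm proves the third. By Lemma~\ref{lem:unique}, $\gamma>0$. Hence $\gamma_\omega>0$, and $\Sigma$ is the unique solution $\hS_\omega$.
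\end{proof}

\begin{rem}[Other points]
One cannot preserve the Hessian at all positive definite matrices at once. Take pairwise nonparallel $x_i\in\RR^2$, and apply the linear map sending $x_1$ to $\tau(e_1+e_2)$ and $x_2$ to $e_1$. As $\tau\to0$, every direction except the first tends to $\pm e_1$. In the limit only $x_1$ contributes to the sum \eqref{eq:hess} at $X=\operatorname{diag}(1,-1)$. So $x_1$ could not be discarded, and neither could any other point.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:cp}]
Apply Theorem~\ref{thm:main} with $B_i=A_i$ and error $\delta$, a small constant multiple of $\eps$. The reweighted form is the Laplacian of $\Psi$. Setting $X=0$ or $Y=0$ in \eqref{eq:expand} gives $\Psi(I_p)\approx_\delta\Phi(I_p)$ and $\Psi^*(I_q)\approx_\delta\Phi^*(I_q)$. Together with \eqref{eq:cuts}, this proves the first claim. Both $\Phi(I_p)$ and $\Psi(I_p)$ are within a factor $1\pm\delta$ of the same scalar matrix, so the second claim follows from \eqref{eq:caphess}. Any map whose Kraus operators are multiples of unitaries is balanced, so the third follows from \eqref{eq:lambda}.
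\end{proof}

The lower bound uses the complete graph, the usual hard example for spectral sparsification \cite{BSS}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify $\RR^p$ with the vectors in $\RR^{p+1}$ whose coordinates sum to zero, and take the sample $\{e_j-e_k:j<k\}$. The identity solves Tyler's equation. If $\cH(X)=0$, every sample point is an eigenvector of $X$. Two points that share an index are not orthogonal, so they have the same eigenvalue, and thus $X$ is scalar. By Lemma~\ref{lem:unique}, $\hS=I_p$.

Suppose $\omega$ has $m$ nonzero entries. By \eqref{eq:tyler}, $\hS_\omega$ is the Laplacian of a weighted graph with $m$ edges. Its degrees sum to $p$ and its edge weights sum to $p/2$. Applying Cauchy--Schwarz to the diagonal and off-diagonal entries separately,
\[
\|\hS_\omega-I_p\|_F^2=\tr\hS_\omega^2-p\ge\frac{p^2}{p+1}+\frac{p^2}{2m}-p\ge\frac{p^2}{2m}-1 .
\]
If $\|I_p-\hS_\omega^{-1}\|_{op}\le\eps\le1/2$, the left side is at most $4p\eps^2$. Since $1\le p\eps^2$, we get $p^2/(2m)\le5p\eps^2$.
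\end{proof}

\section{Removing cancellation by operator scaling}\label{sec:decomp}

For $g\in\CC^m$ write $A(g)=\sum_ig_iA_i$ and $B(g)=\sum_ig_iB_i$. For a pair $\xi=(X,Y)$ write $D(g)\xi=A(g)X-YB(g)$. Every orthonormal basis $u_1,\dots,u_m$ of $\CC^m$ satisfies
\begin{equation}\label{eq:basis}
\cE(\xi)=\sum_j\|D(u_j)\xi\|_F^2 .
\end{equation}
We first find a basis in which, after a few terms are shrunk substantially, no combination of the $A(u_j)$ is large. We then show that the shrunken form has little cancellation.

\subsection{Scaling the index}

\begin{lem}\label{lem:flat}
Let $\eta>0$. There are an orthonormal basis $u_1,\dots,u_m$ of $\CC^m$ and numbers $w_j\in(0,1]$ such that, with $S=\eta I_p+\sum_jw_jA(u_j)^\dagger A(u_j)$, the following hold.
\begin{enumerate}
\item The set $J=\{j:w_j\le1/2\}$ has at most $2p$ elements.
\item The Gram matrix of the matrices $\widetilde A_j=\sqrt{w_j}\,A(u_j)S^{-1/2}$ is at most $2I_m$.
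\end{enumerate}
\end{lem}

\begin{proof}
For $0\prec W\preceq I_m$ define
\[
S(W)=\eta I_p+\sum_{i,i'}W_{i'i}A_i^\dagger A_{i'},\qquad h(W)=\log\det S(W)-\log\det W .
\]
If $W=\sum_jw_ju_ju_j^\dagger$ is a spectral decomposition, then $S(W)$ is the matrix $S$ in the statement. Define $\Gamma\succeq0$, depending on $W$, by $g^\dagger\Gamma g'=\tr S(W)^{-1}A(g)^\dagger A(g')$. Then
\begin{equation}\label{eq:trace}
\tr\Gamma W=\tr S(W)^{-1}(S(W)-\eta I_p)\le p .
\end{equation}
By concavity of $\log\det$, we have $\log\det S(W')\le\log\det S(W)+\tr\Gamma(W'-W)$.

Start from $W=I_m$. At each step compute a spectral decomposition of $W$, and make one of the following moves if possible.
\begin{itemize}
\item If $W^{1/2}\Gamma W^{1/2}$ has a unit eigenvector $y$ with eigenvalue greater than $2$, replace $W$ by $W^{1/2}(I_m-\frac12yy^\dagger)W^{1/2}$. This changes $h$ by at most $-1+\log2$.
\item If $w_j\le1/2$ and $w_ju_j^\dagger\Gamma u_j<1/2$ for some $j$, double $w_j$. This changes $h$ by at most $1/2-\log2$.
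\end{itemize}
Both moves preserve $0\prec W\preceq I_m$ and decrease $h$ by more than $1/6$. Since $h\ge p\log\eta$, the process stops after at most $6p\log(1+\|\sum_iA_i^\dagger A_i\|_{op}/\eta)$ moves.

When it stops, each $j\in J$ contributes at least $1/2$ to $\tr\Gamma W=\sum_jw_ju_j^\dagger\Gamma u_j$. So $|J|\le2p$ by \eqref{eq:trace}. Finally $\langle\widetilde A_j,\widetilde A_{j'}\rangle=u_j^\dagger W^{1/2}\Gamma W^{1/2}u_{j'}$, and $W^{1/2}\Gamma W^{1/2}\preceq2I_m$.
\end{proof}

\subsection{The decomposition}

Keep the notation of Lemma~\ref{lem:flat}, and put
\[
T=\eta I_q+\sum_jw_jB(u_j)B(u_j)^\dagger,\qquad\cE_\eta(X,Y)=\cE(X,Y)+\eta\|X\|_F^2+\eta\|Y\|_F^2 .
\]

\begin{lem}\label{lem:codim}
There is a subspace $\cV_0$ of pairs $(X,Y)$, of codimension at most $8q$, on which
\[
\|S^{1/2}X\|_F^2+\|YT^{1/2}\|_F^2\le2\,\cE_\eta(X,Y).
\]
\end{lem}

\begin{proof}
Let $\widetilde X=S^{1/2}X$, $\widetilde Y=YT^{1/2}$ and $\widetilde B_j=\sqrt{w_j}\,T^{-1/2}B(u_j)$. Let $\Theta(Z)=\sum_j\widetilde A_jZ\widetilde B_j^\dagger$. By \eqref{eq:basis} and $w_j\le1$,
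\begin{align*}
\cE_\eta(\xi)&\ge\sum_jw_j\|D(u_j)\xi\|_F^2+\eta\|X\|_F^2+\eta\|Y\|_F^2\\
&=\|\widetilde X\|_F^2+\|\widetilde Y\|_F^2-2\operatorname{Re}\langle\widetilde Y,\Theta(\widetilde X)\rangle .
\end{align*}
The matrix of the linear map $\Theta$ is $\sum_j\widetilde A_j\otimes\overline{\widetilde B_j}$. Apply the Gram bound of Lemma~\ref{lem:flat} to each entry of the second factor:
\[
\|\Theta\|_F^2=\sum_{r,r'}\Big\|\sum_j\overline{(\widetilde B_j)_{rr'}}\,\widetilde A_j\Big\|_F^2\le2\sum_j\|\widetilde B_j\|_F^2=2\tr T^{-1}(T-\eta I_q)\le2q .
\]
So at most $8q$ singular values of $\Theta$ exceed $1/2$. Let $\cV_0$ consist of the pairs for which $\widetilde X$ is orthogonal to the corresponding right singular vectors. On $\cV_0$,
\[
2|\langle\widetilde Y,\Theta(\widetilde X)\rangle|\le\|\widetilde X\|_F\|\widetilde Y\|_F\le\tfrac12\big(\|\widetilde X\|_F^2+\|\widetilde Y\|_F^2\big).\qedhere
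\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
We may assume $\cE\ne0$. Let $\eta$ be its smallest positive eigenvalue, and apply Lemmas~\ref{lem:flat} and~\ref{lem:codim}. Number the basis so that $J=[k]$, and expand $e_i=\sum_{j=1}^mc_{ij}u_j$. The matrix $(c_{ij})$ is unitary. Define
\[
c_i=(c_{i1},\dots,c_{ik}),\qquad L_i=\sum_{j>k}c_{ij}A(u_j)\,(2S)^{-1/2},\qquad R_i=(2T)^{-1/2}\sum_{j>k}c_{ij}B(u_j).
\]
Then $\sum_ic_i^\dagger c_i=I_k$. Since $w_j>1/2$ for $j>k$,
\[
\sum_iL_i^\dagger L_i=(2S)^{-1/2}\Big(\sum_{j>k}A(u_j)^\dagger A(u_j)\Big)(2S)^{-1/2}\preceq I_p,
\]
and likewise $\sum_iR_iR_i^\dagger\preceq I_q$.

Let $\cV_1$ be the orthogonal complement of $\cV_0$ for the inner product defined by $\cE_\eta$. Its dimension is some $l\le8q$. Fix a linear bijection $\iota:\CC^l\to\cV_1$ with $\cE_\eta(\iota z)=\|z\|^2$, and let $F_i=D(e_i)\iota$. Then $\sum_i\|F_iz\|_F^2=\cE(\iota z)\le\|z\|^2$. This proves the first property.

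Now fix $\xi=(X,Y)$. Every $D(e_i)$ vanishes on the kernel of $\cE$, so we may assume that $\xi$ is orthogonal to this kernel in the Frobenius inner product. Then $\cE_\eta(\xi)\le2\cE(\xi)$. Write $\xi=\xi_0+\iota z$ with $\xi_0=(X_0,Y_0)\in\cV_0$, and set
\[
Z_j=D(u_j)\xi_0,\qquad X'=(2S)^{1/2}X_0,\qquad Y'=-Y_0(2T)^{1/2}.
\]
Splitting the sum in $D(e_i)\xi=\sum_{j=1}^mc_{ij}D(u_j)\xi_0+F_iz$ at $j=k$ gives the required identity. By \eqref{eq:basis}, $\sum_{j\le k}\|Z_j\|_F^2\le\cE_\eta(\xi_0)$. By Lemma~\ref{lem:codim}, $\|X'\|_F^2+\|Y'\|_F^2\le4\cE_\eta(\xi_0)$. The total squared norm is thus at most $5\cE_\eta(\xi_0)+\cE_\eta(\iota z)\le5\cE_\eta(\xi)\le10\cE(\xi)$.
\end{proof}

\section{Sparsification by partial coloring}\label{sec:color}

We first finish the proof of Theorem~\ref{thm:main} assuming Lemma~\ref{lem:color}, and then prove that lemma.

\subsection{From colorings to sparsifiers}

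\begin{lem}\label{lem:step}
For the form \eqref{eq:form} there is $x\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that
\[
\Big|\sum_ix_i\|A_iX-YB_i\|_F^2\Big|\le2000\sqrt{\frac{p+q}m}\;\cE(X,Y)\qquad\text{for all }X,Y .
\]
\end{lem}

\begin{proof}
Identify $\CC^{a\times b}$ with $\CC^a\otimes\CC^b$. Lemma~\ref{lem:decomp} then says that $A_iX-YB_i=\sum_{\alpha=1}^4K_i^\alpha z_\alpha$, where the vectors $z_\alpha$ do not depend on $i$, $\sum_\alpha\|z_\alpha\|^2\le10\cE(X,Y)$, and
\[
K_i^1=c_i\otimes I_a\otimes I_b,\qquad K_i^2=L_i\otimes I_b,\qquad K_i^3=I_a\otimes R_i^T,\qquad K_i^4=F_i .
\]
If $k=0$ or $l=0$, the corresponding term is absent. Let $\nu_{i1},\dots,\nu_{i4}$ be the Frobenius norms of $c_i,L_i,R_i,F_i$. Taking traces in the first property of Lemma~\ref{lem:decomp} gives
\begin{equation}\label{eq:nu}
\sum_{i,\alpha}\nu_{i\alpha}^2\le k+p+q+l\le9(p+q).
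\end{equation}

Let $K_i^{\alpha\beta}$ be $K_i^\alpha$ after deleting those of the displayed factors $I_a,I_b$ that occur in both $K_i^\alpha$ and $K_i^\beta$. For example, $K_i^{12}=c_i\otimes I_a$ and $K_i^{21}=L_i$. Put $N_i^{\alpha\beta}=(K_i^{\alpha\beta})^\dagger K_i^{\beta\alpha}$. Up to a reordering of tensor factors that does not depend on $i$,
\begin{equation}\label{eq:amp}
(K_i^\alpha)^\dagger K_i^\beta=N_i^{\alpha\beta}\otimes I .
\end{equation}
We also have
\[
\sum_i(K_i^{\alpha\beta})^\dagger K_i^{\alpha\beta}\preceq I,\qquad\|K_i^{\alpha\beta}\|_{op}\le\nu_{i\alpha},\qquad\|N_i^{\alpha\beta}\|_F\le\nu_{i\alpha}\nu_{i\beta}.
\]
The first two bounds are unaffected by identity factors. The third is an equality for $N_i^{23}=L_i^\dagger\otimes R_i^T$ and for its adjoint $N_i^{32}$. For every other pair, at least one of $K_i^{\alpha\beta},K_i^{\beta\alpha}$ has no identity factor left. We bound that one in Frobenius norm and the other in operator norm.

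Now define
\[
H_i=\bigoplus_{\alpha,\beta}\begin{pmatrix}0&N_i^{\alpha\beta}\\(N_i^{\alpha\beta})^\dagger&0\end{pmatrix},\qquad
M_i=\bigoplus_{\alpha,\beta}\begin{pmatrix}(K_i^{\alpha\beta})^\dagger K_i^{\alpha\beta}&0\\0&(K_i^{\beta\alpha})^\dagger K_i^{\beta\alpha}\end{pmatrix}.
\]
Each block of $M_i\pm H_i$ equals $V^\dagger V$ for the block row $V=(K_i^{\alpha\beta},\ \pm K_i^{\beta\alpha})$, so $-M_i\preceq H_i\preceq M_i$. Moreover $\sum_iM_i\preceq I$, and both $\|H_i\|_F$ and $\|M_i\|_{op}$ are at most $\sqrt2\sum_\alpha\nu_{i\alpha}^2$. By \eqref{eq:nu}, Lemma~\ref{lem:color} applies with $d=13(p+q)$. It gives one vector $x$ with $\|\sum_ix_iN_i^{\alpha\beta}\|_{op}\le13\sqrt{d/m}$ for all $\alpha,\beta$. By \eqref{eq:amp},
\[
\Big|\sum_ix_i\Big\|\sum_\alpha K_i^\alpha z_\alpha\Big\|^2\Big|\le13\sqrt{d/m}\,\Big(\sum_\alpha\|z_\alpha\|\Big)^2\le520\sqrt{d/m}\;\cE(X,Y).
\]
Finally, $520\sqrt{13}<2000$.
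\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We iterate as in \cite{RR}. Take $x$ from Lemma~\ref{lem:step}. Replacing $x$ by $-x$ if necessary, we may assume that at least $m/4$ coordinates equal $-1$. Multiply $A_i$ and $B_i$ by $\sqrt{1+x_i}$ and discard the terms with $x_i=-1$. The new form is again of type \eqref{eq:form}. It has at most $3m/4$ terms and is within a factor $1\pm2000\sqrt{(p+q)/m}$ of the old one.

Repeat while more than $C(p+q)/\eps^2$ terms remain. Read from the last round backwards, the errors are bounded by a geometric sequence with first term $2000\eps/\sqrt C$ and ratio $\sqrt3/2$. For $C$ large enough their sum is at most $\eps/2$. The final form then lies between $(1-\eps/2)\cE$ and $e^{\eps/2}\cE\le(1+\eps)\cE$.
\end{proof}

\subsection{Finding the coloring}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Let $\delta=\sqrt{d/m}$ and $\kappa_i=\max\{\|H_i\|_F,\|M_i\|_{op}\}$. The hypotheses imply
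\begin{equation}\label{eq:trivial}
\Big\|\sum_iy_iH_i\Big\|_{op}\le\|y\|_\infty\qquad\text{for all }y\in\RR^m .
\end{equation}
If $\delta>1/2$, the all-ones vector therefore works, so assume $\delta\le1/2$. Put
\[
H(x)=\frac1{12\delta}\sum_ix_iH_i,\qquad g(x)=\delta^2\|x\|^2+\log\det\big(I-H(x)^2\big),
\]
where $g$ is defined on $\{x\in[-1,1]^m:\|H(x)\|_{op}<1\}$. Then $g(0)=0$ and $g\le d$. Starting from $x=0$, make moves of the form
\[
x\mapsto\sqrt{1-\tfrac1{2d}}\;x\qquad\text{or}\qquad x\mapsto x\pm\delta e_i
\]
as long as one of them stays in the domain and increases $g$ by at least $\delta^4/4$. There are at most $4d/\delta^4\le4m^2$ moves. Let $x$ be the final point, and write $H=H(x)$ and $Q=H^2(I-H^2)^{-1}\succeq0$.

\emph{The radial move bounds $Q$.} This move multiplies $I-H^2$ by $I+Q/(2d)$, and it decreases $\delta^2\|x\|^2$ by at most $1/2$. It therefore changes $g$ by at least $\log(1+\tr Q/(2d))-1/2$. If $\tr Q\ge2d$, this would exceed $1/6>\delta^4/4$. Hence $\tr Q<2d$. Setting $\tau_i=\tr QM_i\ge0$ and using $\sum_iM_i\preceq I$, we obtain
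\begin{equation}\label{eq:budget}
\sum_i(\kappa_i+\tau_i)\le3d=3\delta^2m .
\end{equation}

\emph{The coordinate moves push $x$ to the boundary.} We claim that $|x_i|>1-\delta$ whenever $\kappa_i+\tau_i\le6\delta^2$. Fix such an $i$, and let
\[
G_\pm=(I\pm H)^{-1},\qquad E_\pm=\frac1{12\delta}\,G_\pm^{1/2}H_iG_\pm^{1/2}.
\]
We have $G_++G_-=2(I+Q)$ and $\tr G_+H_iG_-H_i\ge0$. It follows that
\[
\|E_+\|_F^2+\|E_-\|_F^2\le\frac{4\tr\big((I+Q)H_i(I+Q)H_i\big)}{144\delta^2}
=\frac{\|H_i\|_F^2+2\tr QH_i^2+\|Q^{1/2}H_iQ^{1/2}\|_F^2}{36\delta^2}.
\]
Because $-M_i\preceq H_i\preceq M_i$, we can write $H_i=M_i^{1/2}VM_i^{1/2}$ with $V$ Hermitian and $\|V\|_{op}\le1$. Thus $H_i^2\preceq\kappa_iM_i$ and $\|Q^{1/2}H_iQ^{1/2}\|_F\le\|M_i^{1/2}Q^{1/2}\|_F^2=\tau_i$. So
\[
\|E_+\|_F^2+\|E_-\|_F^2\le\frac{(\kappa_i+\tau_i)^2}{36\delta^2}\le\delta^2 .
\]

Suppose that $|x_i|\le1-\delta$. For $\sigma\in\{-\delta,\delta\}$,
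\[
I\pm H(x+\sigma e_i)=G_\pm^{-1/2}(I\pm\sigma E_\pm)G_\pm^{-1/2}\succ0,
\]
so both points $x+\sigma e_i$ lie in the domain. The average of $g$ over these two points exceeds $g(x)$ by
\[
\delta^4+\frac12\sum_\pm\log\det(I-\delta^2E_\pm^2)\ge\delta^4-\frac34\delta^2\big(\|E_+\|_F^2+\|E_-\|_F^2\big)\ge\frac{\delta^4}4 .
\]
Here we used $\log(1-y)\ge-\frac32y$ for $0\le y\le1/2$. So one of the two moves was available, a contradiction. This proves the claim.

By \eqref{eq:budget}, at least $m/2$ indices satisfy $\kappa_i+\tau_i\le6\delta^2$. Round the corresponding coordinates of $x$ to $\pm1$. Before rounding, $\|\sum_ix_iH_i\|_{op}<12\delta$. By the claim and \eqref{eq:trivial}, rounding adds at most $\delta$.
\end{proof}

The running time in Remark~\ref{rem:time} follows by counting moves. The proof of Theorem~\ref{thm:main} has $O(\log m)$ rounds, during which $\chi$ stays within a constant factor of its initial value. Each round makes $O(p\log(1+\chi))$ moves in Lemma~\ref{lem:flat} and $O(m^2)$ moves in Lemma~\ref{lem:color}, all on matrices of polynomial size.

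\end{document}
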